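# WHAT GRAPH TRANSFORMATIONS CAN HIDE FROM MESSAGE PASSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graph transformations such as Cell Encoding let message passing graph neural networks (GNNs) see at least as much as a more complicated model. We study whether a transformation can also control what they do *not* see. This matters for vertex identifiers, which make GNNs expressive but break their invariance. We introduce *Masked Encoding*. Given a GNN with $d$ layers, $m$-bit states and small integer weights, it attaches $d\,m^{O(\delta+1)}$ vertices to each vertex of degree $\delta$ and copies the input bits into their features. The Weisfeiler Leman test (WL) then recovers the output of that GNN in $2d+1$ rounds, and learns nothing else about the input bits in any number of rounds. For cell complexes of bounded degree, this gives a cell-wise encoding of polynomial size on which WL decides isomorphism and every GNN, with any weights, is independent of the identifiers.

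We also prove an impossibility theorem. After a local equivariant transformation of size at most $s$, with $s\ge n$, WL splits the inputs on $n$ points into either one class or $\Omega(n/\log^2 s)$ classes. Such transformations therefore need size $2^{\Omega(\sqrt n)}$ to reveal a nonconstant graph property and nothing more, and they cannot achieve masking at a cost polynomial in the degree.

## 1 INTRODUCTION

GNNs are at most as expressive as WL (Xu et al., 2019; Morris et al., 2019). One remedy is to change the graph. Jogl et al. (2022) proved that WL on the *cell encoding* of a regular cell complex is at least as expressive as the cellular message passing of Bodnar et al. (2021). Veličković (2022) argued that such reductions should exist in general, and Jogl et al. (2023) gave them for many architectures. Cellular message passing, however, cannot determine homology or orientability (Eitan et al., 2025), and no fixed higher-order WL test is complete even at bounded degree (Cai et al., 1992). Another remedy is to add identifiers, which makes GNNs universal (Loukas, 2020; Abboud et al., 2021) but lets predictions depend on an arbitrary choice. Soeteman et al. (2026) study the GNNs whose output does not depend on this choice. Bechler-Speicher et al. (2025) encourage independence by regularisation, after showing that identifiers are useless if every embedding in every layer must be independent of them. Canonical identifiers avoid the choice, but the preprocessing must then solve graph isomorphism (Egressy & Wattenhofer, 2022).

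We ask whether a transformation that only copies input bits can make WL see a prescribed amount of information about them *and no more*. We give three answers.

1. **At bounded degree it can, vertex by vertex** (Theorem 4). Masked Encoding reveals the output of a given binary GNN and hides everything else about its input bits. If this one network is independent of the identifiers, then all GNNs on the encoding are. This yields a complete and invariant cell-wise encoding of polynomial size for complexes of bounded degree (Proposition 5).
2. **Without equivariance, the cost is that of threshold circuits** (Theorem 7). The size and number of rounds of an exact local reduction match circuit size and depth, up to a polynomial and a constant factor respectively. This statement is non-uniform.
3. **With equivariance and unbounded degree, it cannot in general** (Theorem 8). Local equivariant transformations need size $2^{\Omega(\sqrt n)}$ to be exactly as expressive as any nonconstant graph property, as the Betti numbers, or as GNNs with max aggregation and max readout.

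The idea of an encoding that reveals only the result of a computation comes from garbled circuits (Yao, 1986) and randomising polynomials (Ishai & Kushilevitz, 2000). Grohe (1999) showed that WL can evaluate Boolean circuits whose wires are pairs of vertices, with the intermediate values visible to WL. Our main technical step is a gate of unbounded fan-in that WL evaluates in two rounds while learning nothing about its inputs. The lower bound starts from the supports used for symmetric circuits (Anderson & Dawar, 2017; Dawar & Wilsenach, 2020). Those works limit what a symmetric model can distinguish. We add an argument modulo primes that limits what it can ignore.

## 2 WEISFEILER LEMAN AND BINARY GNNS

Graphs are finite and simple and have vertex features. We write $N(v)$ for the neighbours of $v$, $N[v]=N(v)\cup\{v\}$, and $\{\!\{\cdot\}\!\}$ for multisets. WL starts with the feature of $v$ as its colour $c^0_v$ and sets
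$$c_v^{t+1}=\big(c_v^t,\{\!\{c_u^t\mid u\in N(v)\}\!\}\big).$$
Two vertices are *WL-equivalent* if their colours agree in every round. Two graphs are WL-equivalent if their colour histograms agree in every round. For all weights, a GNN gives equal embeddings to WL-equivalent vertices and equal readouts to WL-equivalent graphs.

The cell encoding $G_X$ of a finite regular cell complex $X$ has one vertex per cell, with the dimension as its feature. Two cells are adjacent if one is a boundary cell of the other, or if both are boundary cells of a common cell. This graph determines the face poset of $X$, and by isomorphism of complexes we mean isomorphism of face posets. The *degree* of $X$ is the maximum degree of $G_X$.

An *input* is a triple $(G,h,x)$. The *public features* $h_v$ are arbitrary, for example real vectors. The *private features* $x_v\in\{0,1\}^m$ hold the data to be hidden, for example identifiers.

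**Definition 1 (Binary GNN).** *A binary GNN $\mathcal A$ of width $m\ge2$ with $d\ge1$ layers computes states $z_v^\ell\in\{0,1\}^m$ by $z_v^0=x_v$ and*
$$z^\ell_{v,i}=g_{\ell,i}\Big(a_{\ell,i}\cdot z_v^{\ell-1},\ \{\!\{b_{\ell,i}\cdot z_u^{\ell-1}\mid u\in N(v)\}\!\}\Big).$$
*The weights $a_{\ell,i},b_{\ell,i}\in\mathbb Z^m$ have $1$-norm at most $m$, and each $g_{\ell,i}$ is an arbitrary function with values in $\{0,1\}$. We write $\mathcal A(G,h,x)$ for the graph $G$ with features $(h_v,z_v^d)$.*

By adding one bit, we assume throughout that $z^\ell_{v,m}=1$ for all $v$ and $\ell$.

## 3 MASKED ENCODING

We represent a bit by two groups of vertices, exactly one of which is *marked*. A gate consists of *counters*, which count marked vertices in one layer and report to the next. Messages also travel backwards, so a vertex could learn about the other inputs of a gate from its counters. We control both directions by describing the counters as the monomials of a polynomial. Its value gives the forward messages, and its gradient gives the backward messages.

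Let $Y=\{y_1,\dots,y_m,\bar y_1,\dots,\bar y_m\}$ be variables, with $\bar{\bar y}_i=y_i$. A state $z\in\{0,1\}^m$ *marks* $y_i$ if $z_i=1$, and marks $\bar y_i$ otherwise. For $F\in\mathbb Z[Y]$, obtain $F|_z\in\mathbb Z[\alpha,\beta]$ by substituting $\beta$ for marked and $\alpha$ for unmarked variables. We call $F$ *balanced* if, for every $z$, the value $(\partial_\xi F)|_z$ depends only on whether $\xi\in Y$ is marked. We write $|F|$ for $F$ with its coefficients replaced by their absolute values, and $\|F\|$ for the sum of these.

**Lemma 2.** *For every $m\ge2$ there are $D\le m^{O(1)}$ and nonzero $B,H\in\mathbb Z[\alpha,\beta]$ with $B(1,1)=0$ such that the following holds. For every $a\in\mathbb Z^m$ of $1$-norm at most $m$, there are balanced homogeneous polynomials $E_a$ and $S_{a,\theta}$, for $\theta\in\{-m,\dots,m\}$, of degree $D$ with:*

1. *$E_a|_z=H$ for all $z$, and $\|E_a\|\le m^{O(1)}$.*
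2. *If $z_m=1$, then $S_{a,\theta}|_z$ equals $B$ when $a\cdot z=\theta$, and equals $0$ otherwise.*
3. *$E_a-\sum_\theta|S_{a,\theta}|$ has nonnegative coefficients.*

The proof is in Appendix A. Give each vertex $u$ its own copy $Y_u$ of the variables. For a layer $\ell\ge1$ and $\xi\in\{y_i,\bar y_i\}$, put $a=a_{\ell,i}$ and $b=b_{\ell,i}$. Let $g=g_{\ell,i}$ if $\xi=y_i$, and $g=1-g_{\ell,i}$ otherwise. Define
$$F_{v,\ell,\xi}=E_a(Y_v)\prod_{u\in N(v)}E_b(Y_u)+\sum_{\theta}g\big(\theta_v,\{\!\{\theta_u\mid u\in N(v)\}\!\}\big)\,S_{a,\theta_v}(Y_v)\prod_{u\in N(v)}S_{b,\theta_u}(Y_u),$$
where $\theta$ ranges over $\{-m,\dots,m\}^{N[v]}$. By Lemma 2(3), all coefficients of $F_{v,\ell,\xi}$ are nonnegative. We regard it as a multiset of monomials.

**Definition 3 (Masked Encoding).** *The graph $M_{\mathcal A}(G,h,x)$ contains $G$ with features $h$. Each $v\in V(G)$ receives the following new vertices, all adjacent to $v$.*

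- *There is a bit vertex $(v,\ell,\xi,j)$ for all $0\le\ell\le d$, $\xi\in Y$ and $j\in\mathbb Z_D$.*
- *For all $1\le\ell\le d$, $\xi\in Y$, $j\in\mathbb Z_D$ and each occurrence of a monomial $\mu$ in $F_{v,\ell,\xi}$, there is a counter of $(v,\ell,\xi)$. It is adjacent to the $D$ bit vertices $(v,\ell,\xi,\cdot)$. For each $u\in N[v]$ and each variable $\eta\in Y_u$ with exponent $e$ in $\mu$, it is also adjacent to $(u,\ell-1,\eta,j+1),\dots,(u,\ell-1,\eta,j+e)$.*

*Features record whether a vertex is original, a bit vertex or a counter, and they record the layer of each new vertex. A bit vertex in layer $0$ also records whether $x_v$ marks $\xi$. A bit vertex in layer $d$ also records $\xi$.*

For fixed $\mathcal A$, the edges depend only on $G$, and the private features enter only as copies or negations of single bits. In particular, the transformation never runs $\mathcal A$ on $x$. It commutes with isomorphisms of inputs because $F_{v,\ell,\xi}$ is symmetric in the neighbours of $v$.

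**Theorem 4.** *Let $\mathcal A$ be a binary GNN of width $m$ with $d$ layers. Masked Encoding adds at most $d\,m^{O(\delta+1)}$ vertices and edges for each vertex of degree $\delta$. For all inputs $I,I'$ with vertices $v,v'$:*

1. *If $v$ and $v'$ have the same colour after $t+2d+1$ rounds on $M_{\mathcal A}(I)$ and $M_{\mathcal A}(I')$, then they have the same colour after $t$ rounds on $\mathcal A(I)$ and $\mathcal A(I')$.*
2. *The vertices $v,v'$ are WL-equivalent in the encodings if and only if they are WL-equivalent in $\mathcal A(I)$ and $\mathcal A(I')$.*
3. *The encodings are WL-equivalent if and only if $\mathcal A(I)$ and $\mathcal A(I')$ are.*

*Proof Sketch.* (Full proof in Appendix B.) The value of $F_{v,\ell,\xi}$ is one of two polynomials, according to whether $z_v^\ell$ marks $\xi$. So two rounds carry the marks through one layer. Each layer at each vertex has exactly $m$ marked variables, and balance ensures that all of them receive the same backward messages. The same holds for the unmarked variables. Hence WL finds out which variables are marked only in the last layer, where they carry their names. □

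Suppose that $\mathcal A$ gives the same outputs on $x$ and $x'$. Then every GNN gives the same embedding to each original vertex, and the same readout, on $M_{\mathcal A}(G,h,x)$ and $M_{\mathcal A}(G,h,x')$. Individual bit vertices may change their embeddings, so the impossibility result of Bechler-Speicher et al. (2025) does not apply.

## 4 MASKED CELL ENCODING

We now apply Masked Encoding to $G_X$. Give the cells arbitrary distinct identifiers from $[n]=\{1,\dots,n\}$. The public feature of a cell is its dimension. Its private feature consists of one-hot encodings of its identifier and its dimension. We call the result a *Masked Cell Encoding*.

**Proposition 5.** *Fix $\Delta$. For regular cell complexes with at most $n$ cells and degree at most $\Delta$, there is a Masked Cell Encoding that can be constructed in time $n^{O(1)}$ and has the following properties for all choices of identifiers.*

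1. *Two encodings are WL-equivalent if and only if the complexes are isomorphic.*
2. *Two cells are WL-equivalent if and only if an isomorphism between their connected components maps one to the other.*
3. *The cell embeddings and the readout of every GNN are independent of the identifiers. This remains true if the cells carry arbitrary further public features.*

*Proof.* We describe $\mathcal A$. In one layer each cell finds the identifiers of its neighbours. In a second layer, the cell with identifier $i$ sets the bits "$i$ is adjacent to $j$" and "$i$ has dimension $q$" that hold. The next $n$ layers replace each such bit by its OR over the closed neighbourhood, while the cell's own identifier is copied along. Each cell now holds its component of $G_X$, rooted at itself.

Vertex-coloured graphs of bounded degree have a polynomial-time canonical form (Babai & Luks, 1983). The remaining layers evaluate a fan-in two circuit for it and erase all other bits. The output is a complete invariant of the rooted component, and the multiset of outputs determines $X$. All three claims now follow from Theorem 4.

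Width and depth are polynomial in $n$, and all weights have $1$-norm at most $2$. The encoding can therefore be constructed in polynomial time, as noted at the end of Appendix A. □

The same proof applies to graphs of bounded degree. It also allows any other polynomial-time invariant of the rooted component, such as its homology, in place of the canonical form. WL then sees exactly what it would see on $G_X$ labelled with that invariant.

## 5 EXACT REDUCTIONS

We next consider general transformations without a degree bound. A *structure* $X$ is a set of nonempty subsets of $[n]$ of bounded size. We write $X[U]$ for the set of members of $X$ that are contained in $U$. An *input class* is a nonempty family of structures closed under permutations of $[n]$, unions, and restrictions $X\mapsto X[U]$. Examples are subsets of $[n]$, graphs on $[n]$ with or without binary vertex features, and simplicial complexes of bounded dimension with vertices in $[n]$.

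**Definition 6 (Local transformation).** *A transformation $T$ of size $s$ maps each structure in an input class to a graph whose vertices come from a fixed set $W$ of size $s$.*

- *It is local if the presence and feature of each $u\in W$, and the presence of each edge $uv$, are determined by $X[U]$ for a set $U$ of at most $r$ points. The set $U$ depends on the vertex or edge but not on $X$, and $r$ is a constant.*
- *It is equivariant if $\mathrm{Sym}(n)$ acts on $W$ such that $T(\pi X)=\pi T(X)$.*
- *It is exactly as expressive as a function $f$ after $t$ rounds if $T(X)$ and $T(X')$ have the same histogram in round $t$ precisely when $f(X)=f(X')$.*

Cell encodings of simplicial complexes of bounded dimension are local and equivariant. So are the Hasse diagrams of ring liftings with bounded ring size, and the tuple graphs that emulate higher-order WL.

A *threshold circuit* has gates that test whether at least a given number of their possibly negated inputs are true. It may have several outputs, and its size counts inputs, gates and wires. It reads a structure as its characteristic vector.

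**Theorem 7.** *If a threshold circuit of size $s$ and depth $d\ge1$ computes $f$, then some local transformation of size $s^{O(1)}$ is exactly as expressive as $f$ after $t$ rounds, for every $t\ge2d+1$.*

*Conversely, if a local transformation of size $s$ is exactly as expressive as $f$ after $t$ rounds, then some threshold circuit of size $(n+s+t)^{O(1)}$ and depth $O(t+1)$ distinguishes the same pairs of structures as $f$.*

*Proof.* On a graph with one vertex, the circuit is a binary GNN of width $O(s)$ with $d$ layers. Each layer computes the next gates and copies the earlier values, and the last layer keeps only the outputs. Apply Theorem 4 with the whole structure as the private feature.

For the converse we implement WL in parallel, as in Grohe & Verbitsky (2006). Treat absent vertices as isolated vertices with a special feature. There are $O(s)$ possible features, which we code by fixed strings. By locality, the features and edges can be computed in constant depth.

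The *signature* of a vertex in round $0$ is its feature. Its *name* in any round is the number of vertices with a smaller signature. Its next signature consists of its name and its number of neighbours with each name. The circuit outputs the sorted list of signatures for each round up to $t$. By induction on $t$, these lists determine the histogram in round $t$ and are determined by it. Counting, comparing and sorting have threshold circuits of polynomial size and constant depth (Chandra et al., 1984). □

For example, polynomial size and constantly many rounds suffice to reveal whether a graph has a triangle and nothing else. This transformation uses the order of $[n]$. We show that equivariant transformations cannot do the same, even with arbitrarily many rounds.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Let $T$ be a local equivariant transformation of size at most $s$, where $s\ge n\ge2$ and $r\le n/2$. For every $t$, the number of different histograms of the graphs $T(X)$ in round $t$ is either $1$ or at least $cn/\log^2s$.*

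*Proof Sketch.* (Full proof in Appendix C.) Consider the first round in which a colour depends on a non-local count. We vary this count by making $w$ copies of one point. Both the counts and their multiplicities are then polynomials of low degree in $w$. Modulo a prime the counts are periodic, which lets us vary counts and multiplicities independently. If many values of $w$ gave the same histogram, a positive combination of the squared counts would be a constant polynomial. This forces every count to be constant. □

**Corollary 9.** *For any number of rounds, a local equivariant transformation of $n$-vertex graphs needs size $2^{\Omega(\sqrt n)}$ to be exactly as expressive as any of the following:*

1. *a nonconstant graph property;*
2. *the Betti numbers;*
3. *GNNs with max aggregation and max readout, on graphs with binary vertex features.*

*Moreover, for a fixed one-layer binary GNN on stars with $\delta$ leaves, every local equivariant transformation that satisfies Theorem 4(3) has size $2^{\Omega(\sqrt\delta)}$.*

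*Proof.* A nonconstant property has two classes, so Theorem 8 applies directly. In the other cases we restrict the transformation to a family indexed by subsets $X$ of a set of points. This preserves locality and equivariance.

For the Betti numbers, take $n-3$ points and three vertices $p,p',q$ with an edge $pp'$. Join each point to $p$. Join it also to $q$ if it is in $X$, and to $p'$ otherwise. The number of edges is fixed, and the graph is connected unless $X=\emptyset$. So there are two classes.

For max aggregation, take edgeless graphs with feature $1$ exactly on $X$. There are three classes, according to whether $X$ is empty, full, or neither.

For stars, put private bit $1$ exactly on a set $X$ of leaves, use constant public features, and let $\mathcal A$ output the OR over the neighbours. There are two classes. □

## 6 CONCLUSION

Masked Encoding reduces binary GNNs to standard message passing while hiding everything about their private inputs except the result. On cell complexes of bounded degree, it combines the full expressiveness of identifiers with invariance for all weights at polynomial size. Without a degree bound, local equivariant transformations of polynomial size cannot give such guarantees in general. The reductions of Jogl et al. (2022; 2023) preserve *at least* the expressiveness of a model. Corollary 9 shows that, for this class of transformations, exactness already fails for max aggregation.

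The polynomials in our size bounds have large degree, and we make no claim of practical efficiency. For weights of unbounded norm, one step of the construction is a pigeonhole argument for which we have no efficient algorithm. For a fixed network, the worst-case cost at degree $\delta$ lies between $2^{\Omega(\sqrt\delta)}$ and $2^{O(\delta)}$, and we leave this gap open.

## A PROOF OF LEMMA 2

We first find polynomials with the right values, then balance them, and finally dominate their coefficients. The first step adapts the pigeonhole argument that Alpers & Larman (2015) use for point sets with equal X-rays.

**Lemma 10.** *For every integer $M\ge1$ there is a Laurent polynomial $\lambda\in\mathbb Z[A^{\pm1},Z^{\pm1}]$ such that $\lambda(1,Z)\ne0$ and $\lambda(Z^w,Z)=0$ for all integers $w$ with $0<|w|\le M$. Its exponents, in absolute value, and $\|\lambda\|$ are bounded by a polynomial in $M$.*

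*Proof.* Let $K=8M^2$ and $L=KM$. There are $2^{KL}$ polynomials with coefficients in $\{0,1\}$, degree less than $K$ in $A$, and degree less than $L$ in $Z$. Substituting $A=Z^w$ with $1\le w\le M$ gives a polynomial of degree less than $2L$ with coefficients in $\{0,\dots,K\}$. So the $M$ substitutions together have at most $(K+1)^{2LM}$ outcomes. This is less than $2^{KL}$ because $8M^2+1<16^M$.

The difference of two polynomials with the same outcome is a polynomial $\lambda_0\ne0$ with $\lambda_0(Z^w,Z)=0$ for $1\le w\le M$. The substitution $A=Z^L$ keeps distinct monomials distinct. Hence there is a least $w_0\ge1$ with $\lambda_0(Z^{w_0},Z)\neq0$, and $M<w_0\le L$. Put
$$\lambda(A,Z)=\lambda_0(Z^{w_0}A,Z)\,\lambda_0(Z^{w_0}A^{-1},Z).$$
At $A=1$ this is a nonzero square. At $A=Z^w$ with $0<|w|\le M$, one factor is $\lambda_0(Z^{w_0-|w|},Z)=0$. □

**Lemma 11.** *Let $P\in\mathbb Z[Y]$ be homogeneous of degree $e\ge1$. Then*
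$$\widehat P=P\sum_{i=1}^m(y_i-\bar y_i)^2+\sum_{\xi,\eta\in Y}(\eta-\xi)(\eta-\bar\xi)^2\,\partial_\xi P$$
*is balanced and homogeneous of degree $e+2$. Moreover, $\widehat P|_z=m(\beta-\alpha)^2P|_z$ and $\|\widehat P\|\le20me\|P\|$.*

*Proof.* Fix $z$, and write $\xi\sim\eta$ if both variables are marked or both are unmarked. Let $r_{\xi\eta}=(\eta-\xi)(\eta-\bar\xi)^2$. Since $\eta$ has the same value as $\xi$ or as $\bar\xi$, the product $(\eta-\xi)(\eta-\bar\xi)$ evaluates to $0$. Thus $r_{\xi\eta}|_z=0$, which gives the value of $\widehat P$. For $\zeta\in Y$ we also obtain
$$(\partial_\zeta r_{\xi\eta})|_z=(\beta-\alpha)^2\,\mathbf 1[\xi\sim\eta]\,\big(\mathbf 1[\zeta=\eta]-\mathbf 1[\zeta=\xi]\big).$$
Evaluating every term at $z$,
$$\partial_\zeta\widehat P=2(\zeta-\bar\zeta)P+m(\beta-\alpha)^2\partial_\zeta P+(\beta-\alpha)^2\Big(\sum_{\xi\sim\zeta}\partial_\xi P-m\,\partial_\zeta P\Big).$$
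The two terms with the factor $m$ cancel, and the rest depends only on whether $\zeta$ is marked. The norm bound follows from $\sum_\xi\|\partial_\xi P\|=e\|P\|$. □

Write $\omega=y_m\bar y_m$.

**Lemma 12.** *Let $N\ge1$, and let $\mu$ be a monomial of degree $3N+1$ that is divisible by $\omega^{N+1}$. Then $\mu$ occurs in a balanced homogeneous polynomial $K_\mu$ with nonnegative coefficients and $\|K_\mu\|=2mN(N+1)$, whose value $K_\mu|_z$ depends only on $m$ and $N$.*

*Proof.* Write $\mu=t_1\cdots t_{N-1}\,\omega^{N+1}$ with $t_j\in Y$, and put $t_N=y_m$. Define
$$R_0=t_1\cdots t_N,\qquad R_j=\bar t_j^{\,j}\,t_{j+1}\cdots t_N\quad(1\le j\le N).$$
Let $\bar R_j$ be obtained by barring every variable of $R_j$. For distinct $i,j\in\{0,\dots,N\}$ put
$$C_{ij}=\begin{cases}\bar R_iR_j\,t_j^{N+1}&\text{if }i<j,\\ \bar R_iR_j\,\bar t_i^{\,N+1}&\text{if }i>j,\end{cases}\qquad\qquad C=\sum_{i\ne j}C_{ij}.$$
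All these monomials have degree $3N+1$, and $C_{N0}=\mu$.

*Value.* Fix $z$. Start with a list containing the item $0$. For $j=1,\dots,N$, insert $j$ at the front if $t_j$ is marked, and at the back otherwise. Number the final positions from $0$. Item $j$ enters at position $0$ or $j$ and moves by one for each later insertion at the front. So its final position $\rho_j$ is the exponent of $\beta$ in $R_j|_z$.

The last factor of $C_{ij}$ is a power of a marked variable exactly when $j$ precedes $i$. Hence the exponent of $\beta$ in $C_{ij}|_z$ is
$$N-\rho_i+\rho_j+(N+1)\,\mathbf 1[\rho_j<\rho_i]=N+\big((\rho_j-\rho_i)\bmod(N+1)\big).$$
If one index is fixed and the other varies, this cyclic distance takes each value $1,\dots,N$ once. Thus all row sums and column sums of $(C_{ij}|_z)$ equal the same polynomial $\Sigma$, which depends only on $N$. In particular, $C|_z=(N+1)\Sigma$.

*Gradient.* For $\xi\in Y$ we have $\xi\,\partial_\xi C=\sum_{i\ne j}\deg_\xi(C_{ij})\,C_{ij}$. Splitting each degree over the three factors of $C_{ij}$ gives
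$$(\xi\,\partial_\xi C)|_z=\Sigma\sum_{j=0}^N\deg_\xi(R_j\bar R_j)+(N+1)\sum_{j:\,t_j=\xi}\ \sum_{i<j}C_{ij}|_z+(N+1)\sum_{j:\,\bar t_j=\xi}\ \sum_{i<j}C_{ji}|_z .$$
The items $0,\dots,j-1$ form an interval of the final list. It lies directly after $j$ if $t_j$ is marked, and directly before $j$ otherwise. Each inner sum therefore depends only on $j$ and on whether $t_j$ is marked. Consequently $(\xi\,\partial_\xi C)|_z=\kappa_\xi(\varepsilon)$ for a function $\kappa_\xi$ that does not depend on $z$, where $\varepsilon$ indicates whether $\xi$ is marked.

Let $\pi$ be the cyclic permutation $y_1\to\dots\to y_m\to\bar y_1\to\dots\to\bar y_m\to y_1$. It commutes with barring. Put $K_\mu=\sum_{e=0}^{2m-1}\pi^eC$. Then $K_\mu|_z=2m(N+1)\Sigma$ and
$$(\xi\,\partial_\xi K_\mu)|_z=\sum_{\eta\in Y}\kappa_\eta(\varepsilon).$$
This depends only on $\varepsilon$. Dividing by $\xi|_z\in\{\alpha,\beta\}$ shows that $K_\mu$ is balanced. □

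*Proof of Lemma 2.* Take $\lambda$ from Lemma 10 with $M=2m$, and substitute
$$Z=y_m/\bar y_m,\qquad A=Z^{-\theta}\prod_{i=1}^m(y_i/\bar y_m)^{a_i}.$$
If $z_m=1$, then $Z|_z=\beta/\alpha$ and $A|_z=(\beta/\alpha)^{a\cdot z-\theta}$, where $|a\cdot z-\theta|\le M$. The substitution gives a homogeneous Laurent polynomial of degree $0$ in $Y$. Its exponents are bounded in absolute value by some $J\le m^{O(1)}$ that is independent of $a$ and $\theta$.

Multiplying by $\prod_i(y_i\bar y_i)^J$ gives a homogeneous polynomial $P_{a,\theta}$ of degree $2mJ$ and norm $m^{O(1)}$. For $z_m=1$,
$$P_{a,\theta}|_z=B_0\cdot\mathbf 1[a\cdot z=\theta],\qquad B_0=(\alpha\beta)^{mJ}\lambda(1,\beta/\alpha)\ne0 .$$

Let $N=2mJ+5$, and obtain $S_{a,\theta}$ by applying Lemma 11 to $\omega^{N+2}P_{a,\theta}$. It is balanced, is divisible by $\omega^{N+1}$, and has degree $D=2(N+2)+2mJ+2=3N+1$. Property 2 holds with
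$$B=m(\beta-\alpha)^2(\alpha\beta)^{N+2}B_0,$$
and $B(1,1)=0$.

Choose $\Lambda\le m^{O(1)}$ with $\Lambda\ge\sum_\theta\|S_{a,\theta}\|$ for all $a$. List the monomials of $\sum_\theta|S_{a,\theta}|$ with multiplicity, and pad the list to length $\Lambda$ with copies of $y_1^{N-1}\omega^{N+1}$. Let $E_a$ be the sum of $K_\mu$ over this list. By Lemma 12, it is balanced and satisfies properties 1 and 3 with a nonzero $H$ that is independent of $a$. □

Only Lemma 10 is not efficient. If all weights have $1$-norm at most a constant $\kappa$, it suffices to use $|\theta|\le\kappa$ and $M=2\kappa$. Then $\lambda$ is fixed, and all polynomials above can be computed in time $m^{O(1)}$.

## B PROOF OF THEOREM 4

*Proof.* The encoding commutes with disjoint unions, so we treat $I$ and $I'$ as parts of one input. Call a bit vertex $(v,\ell,\xi,j)$ marked if $z_v^\ell$ marks $\xi$. A counter of $(v,\ell,\xi)$ has $D$ neighbours among the bit vertices in layer $\ell-1$ of each $u\in N[v]$. Let $e_u$ be the number of these that are marked, and call $e=(e_u)_{u\in N[v]}$ the *profile* of the counter.

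Evaluate each $Y_u$ at $z_u^{\ell-1}$, using separate indeterminates $\alpha_u,\beta_u$. The monomial of a counter with profile $e$ becomes $\prod_u\alpha_u^{D-e_u}\beta_u^{e_u}$. By Lemma 2, $F_{v,\ell,\xi}$ becomes
$$\prod_{u\in N[v]}H(\alpha_u,\beta_u)+\varepsilon\prod_{u\in N[v]}B(\alpha_u,\beta_u),\tag{1}$$
where $\varepsilon=1$ if $z_v^\ell$ marks $\xi$, and $\varepsilon=0$ otherwise. Let $n_\varepsilon(e)$ be the coefficient of $\prod_u\alpha_u^{D-e_u}\beta_u^{e_u}$ in (1). It depends only on $\varepsilon$ and on the multiset of entries of $e$. We use two facts.

**(A)** Exactly $D\,n_\varepsilon(e)$ counters of $(v,\ell,\xi)$ have profile $e$.

**(B)** A bit vertex in layer $\ell-1$ of $u\in N[v]$ is adjacent to $e_u\,n_\varepsilon(e)/m$ of these counters if it is marked, and to $(D-e_u)\,n_\varepsilon(e)/m$ of them otherwise.

Fact (A) holds because each occurrence of a monomial yields $D$ counters. For (B), the vertex $(u,\ell-1,\eta,j)$ is adjacent to exactly $\deg_\eta\mu$ of the $D$ counters of an occurrence of $\mu$. The number we seek is thus the coefficient belonging to $e$ in the value of $\eta\,\partial_\eta F_{v,\ell,\xi}$. Since $F_{v,\ell,\xi}$ is a sum of products of balanced polynomials in disjoint sets of variables, this coefficient is the same for all $m$ marked $\eta\in Y_u$. The sum of these $m$ coefficients is $e_u\,n_\varepsilon(e)$. The unmarked case is the same.

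**Size.** Let $v$ have degree $\delta$. Setting all indeterminates in (1) to $1$ shows that $F_{v,\ell,\xi}$ has $H(1,1)^{\delta+1}\le m^{O(\delta+1)}$ monomials, counted with multiplicity. Each counter has degree $(\delta+2)D+1$. The size bound follows.

**WL recovers the output.** We show by induction that the colour of a bit vertex in layer $\ell$ after $2\ell$ rounds determines whether it is marked. For $\ell=0$ this is part of its feature.

Suppose the claim holds for $\ell-1$. After $2\ell-1$ rounds, the colour of a counter in layer $\ell$ determines its numbers of marked and unmarked neighbours in layer $\ell-1$. One round later, by (A), the colour of $(v,\ell,\xi,j)$ determines the polynomial $H^{\delta+1}+\varepsilon B^{\delta+1}$. This polynomial is nonzero at $(1,1)$ and has degree $D(\delta+1)$, so it determines $\delta$. Since $B\ne0$, it also determines $\varepsilon$.

The bit vertices in layer $d$ record their variables and are adjacent to $v$. Hence the colour of $v$ after $2d+1$ rounds determines $(h_v,z_v^d)$. The edges of $G$ are retained, and original vertices are recognisable by their features. Statement 1 follows by induction on $t$. It implies the "only if" parts of statements 2 and 3.

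**WL learns nothing else.** Let $\chi(v)$ be the WL-equivalence class of $v$ in $\mathcal A(G,h,x)$. It determines $h_v$, $z_v^d$ and $\{\!\{\chi(u)\mid u\in N(v)\}\!\}$.

Define the *tag* of $(v,\ell,\xi)$ to be $\varepsilon$ if $\ell<d$, and $\xi$ if $\ell=d$. In both cases $\chi(v)$ and the tag determine $\varepsilon$. Each tag belongs to $m$ variables if $\ell<d$, and to one variable if $\ell=d$. We assign *types* as follows, keeping the three kinds of vertices apart.

- An original vertex $v$ has type $\chi(v)$.
- A bit vertex $(v,\ell,\xi,j)$ has type $(\ell,\chi(v),\text{tag})$.
- A counter of $(v,\ell,\xi)$ with profile $e$ has type $\big(\ell,\chi(v),\text{tag},e_v,\{\!\{(\chi(u),e_u)\mid u\in N(v)\}\!\}\big)$.

The type of a vertex determines its feature. We claim that it also determines its number of neighbours of each type.

*Counters.* The neighbours are $v$, the $D$ bit vertices of $(v,\ell,\xi)$, and $e_u$ marked and $D-e_u$ unmarked bit vertices in layer $\ell-1<d$ of each $u\in N[v]$. Their types can be read from the type of the counter.

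*Original vertices.* The class $\chi(v)$ determines the types of the original neighbours of $v$ and of its bit vertices. By (A), the number of counters of $(v,\ell,\xi)$ of a given type is the sum of $D\,n_\varepsilon(e)$ over the profiles of that type. As $n_\varepsilon$ is symmetric, this sum is determined by $\varepsilon$ and the multiset of classes in $N(v)$. It is thus determined by $\chi(v)$ and the tag. Summing over the variables with that tag proves the claim for $v$.

*Bit vertices.* A bit vertex $(u,\ell,\eta,j)$ is adjacent to $u$. If $\ell\ge1$, it is adjacent to all counters of $(u,\ell,\eta)$, which we have just counted. If $\ell<d$, its remaining neighbours are counters in layer $\ell+1$ of vertices $v\in N[u]$.

Fix a counter type and such a vertex $v$, and sum (B) over the variables and profiles of that type. For $v=u$, the result depends only on $\chi(u)$ and on the mark of the bit vertex. For $v\in N(u)$, it depends only on the mark, on $\chi(u)$ and $\chi(v)$, and on the multiset of classes in $N(v)\setminus\{u\}$. This multiset is determined by $\chi(v)$ and $\chi(u)$. The sum over all $v\in N(u)$ therefore depends only on the mark and on $\chi(u)$. This proves the claim.

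By induction on the rounds, vertices of the same type always have the same colour. This gives the "if" part of statement 2. We have also seen that $\chi(v)$ determines how many new vertices of each type belong to $v$. So if $\mathcal A(I)$ and $\mathcal A(I')$ are WL-equivalent, their encodings have equally many vertices of each type. This gives the "if" part of statement 3. □

## C PROOF OF THEOREM 8

We use the following consequence of Dixon & Mortimer (1996, Theorem 5.2B). If $n>8$ and $k+1\le n/4$, then every subgroup of $\mathrm{Sym}(n)$ of index less than $\binom n{k+1}$ contains the alternating group $\mathrm{Alt}([n]\setminus S)$ for some set $S$ with $|S|\le k$. We also use Chebyshev's estimate $\sum_{p\le P}\log p=\Theta(P)$, where $p$ ranges over primes. Logarithms have base $2$.

*Proof.* By choosing $c$ small, we may assume that $n\ge C\log^2s$ for a large absolute constant $C$. Treat absent vertices as isolated vertices with a special feature. This does not change which histograms agree. Assume that the histogram in round $t$ is not constant.

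**Step 1: Supports.** Let $k=\lceil2\log s/\log n\rceil$. Then $k=O(\log s)$, $k+1\le\sqrt n$ and $n^k\le s^3$. Also $\binom n{k+1}\ge n^{(k+1)/2}>s$. Every orbit in $W$ has size at most $s$. So each $u\in W$ is fixed by $\mathrm{Alt}([n]\setminus S_u)$ for a set $S_u$ of at most $k$ points.

By Möbius inversion, each integer function $\psi$ on the input class has a unique *expansion*
$$\psi(X)=\sum_{K\subseteq X}c_K,$$
where $K$ ranges over the input class. Say that $K$ *touches* a point if some member of $K$ contains it. Then $\psi$ depends only on $X[U]$ if and only if every $K$ with $c_K\ne0$ touches only points of $U$. Indeed, for such a $\psi$, the expansion of its restriction to the structures inside $U$ is valid for all $X$. The converse is immediate.

The indicator of an edge $uv$ depends only on $X[U]$ for some $U$ with $|U|\le n/2$. Its expansion is invariant under the even permutations that fix $S_u\cup S_v$ pointwise. These can move any point outside $S_u\cup S_v$ to a point outside $U$. So no $K$ with $c_K\ne0$ touches such a point, and the edge depends only on $X[S_u\cup S_v]$. In the same way, the feature of $u$ depends only on $X[S_u]$.

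**Step 2: The first non-local count.** We find a family of at most $s$ functions $N_u$ with values in $\{0,\dots,s\}$ such that:

- (a) Each $N_u$ is invariant under $\mathrm{Alt}([n]\setminus S_u)$, and is a sum over $v\in W$ of integer functions of $X[S_u\cup S_v]$.
- (b) The histogram of $T(X)$ in round $t$ determines the multiset of the values $N_u(X)$.
- (c) Some $N_{u_0}$ is not a function of $X[S_{u_0}]$.

Call round $j$ *local* if the colour of every $u\in W$ in that round depends only on $X[S_u]$. Round $0$ is local.

Suppose that round $j<t$ is local and round $j+1$ is not. Let $N_u$ count the neighbours of $u$ that have colour $\gamma$ in round $j$. Then (a) and (b) hold for every $\gamma$, and (c) holds for some $\gamma$.

If there is no such $j$, then round $t$ is local. In this case use a single function $N_*$, with $S_*=\emptyset$, that counts the vertices of a round-$t$ colour whose frequency is not constant.

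**Step 3: Copying a point.** In the expansion of $N_{u_0}$, consider the structures with nonzero coefficient that touch a point outside $S_{u_0}$. Choose an inclusion-minimal one, $K$, and such a point $a$. By (a), $K$ touches at most $k$ points outside $S_{u_0}$. Put $K^-=K[[n]\setminus\{a\}]$. Minimality gives
$$N_{u_0}(K)-N_{u_0}(K^-)=c_K\ne0 .$$

Let $A$ consist of $a$ and all points outside $S_{u_0}$ that $K$ does not touch. Then $n'=|A|\ge n-2k$. For $y\in\{0,1\}^A$ define
$$X(y)=K^-\cup\bigcup_{i:\,y_i=1}(a\ i)K,$$
where $(a\ i)$ is the transposition and $(a\ a)$ is the identity. This structure belongs to the input class. Permuting $A$ permutes $y$, so the histogram of $T(X(y))$ depends only on the weight $|y|$. Moreover, $X(y)[U]$ depends only on the bits of $y$ in $U\cap A$.

Fix $u$ and an assignment $\sigma$ to the bits in $S_u\cap A$. By (a), $N_u(X(y))$ is an integer multilinear polynomial of degree at most $k$ in the remaining bits. It is symmetric in them, because an alternating group on at least three points is transitive on the subsets of each size. As in Minsky & Papert (1969), it follows that
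$$N_u(X(y))=f_{u,\sigma}(|y|)\qquad\text{for all }y\text{ extending }\sigma,$$
where $f_{u,\sigma}(w)$ is an integer combination of the polynomials $\binom{w-|\sigma|}{j}$ with $j\le k$. We record three properties.

- For a prime $p>k$, the residue of $f_{u,\sigma}(w)$ modulo $p$ depends only on $w$ modulo $p$.
- For $k\le w\le n'-k$, every $\sigma$ has an extension of weight $w$, so $0\le f_{u,\sigma}(w)\le s$.
- We have $S_{u_0}\cap A=\emptyset$ and $f_{u_0,\emptyset}(1)\ne f_{u_0,\emptyset}(0)$.

**Step 4: Separating counts from multiplicities.** Let $R\subseteq\{k,\dots,n'-k\}$ be a set of weights that all give the same histogram. We show that $|R|=O(\log^2s)$. There are at least $n-4k$ weights in this range, so the theorem follows.

Write $(w)_i$ for the falling factorial. If $\sigma$ has $i$ ones and $j$ zeros, let
$$q_{u,\sigma}(w)=(w)_i\,(n'-w)_j\,(n'-i-j)_{k-i-j}.$$
This is $(n')_k$ times the probability that a uniform $y$ of weight $w$ extends $\sigma$. It is an integer polynomial of degree at most $k$, and it is positive for $k\le w\le n'-k$. Also $\sum_\sigma q_{u,\sigma}(w)=(n')_k\le s^3$. For $\varphi\colon\mathbb Z\to\mathbb Z$ define
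$$\Phi_\varphi(w',w)=\sum_{u,\sigma}q_{u,\sigma}(w')\,\varphi\big(f_{u,\sigma}(w)\big).$$
The diagonal value $\Phi_\varphi(w,w)$ is $(n')_k$ times the average of $\sum_u\varphi(N_u(X(y)))$ over all $y$ of weight $w$. By (b), it is constant on $R$ for every $\varphi$.

Write $\Phi$ for the case $\varphi(x)=x^2$. Its values on $\{k,\dots,n'-k\}^2$ lie in $[0,s^6]$. For a prime $p>k$, let $\varphi_p(x)\in\{0,\dots,p-1\}$ be the residue of $x^2$. Call $p$ *good* for $w\in R$ if at least $k+1$ elements of $R$ are congruent to $w$ modulo $p$. For each such element $w'$ we have, as integers,
$$\Phi_{\varphi_p}(w',w)=\Phi_{\varphi_p}(w',w')=\Phi_{\varphi_p}(w,w).$$
The left side is a polynomial of degree at most $k$ in $w'$, so it is constant when $p$ is good. Evaluating it at $w'=k$ and reducing modulo $p$ gives
$$\Phi(k,w)\equiv\Phi(w,w)\pmod p\qquad\text{whenever }p\text{ is good for }w.\tag{2}$$

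Choose $P=O(\log s)$ such that the product $\Pi$ of the primes in $(k,P]$ exceeds $s^{12}$. Each of these primes fails to be good for at most $kP$ elements of $R$. Give each prime $p$ the weight $\log p$. By averaging, there are at most $2kP$ elements of $R$ for which the primes that are not good carry more than half of the total weight. For every other $w\in R$, the good primes have product at least $\sqrt\Pi>s^6$. For these $w$, (2) implies $\Phi(k,w)=\Phi(w,w)$.

Suppose that $|R|>2kP+2k$. Since $\Phi(w,w)$ is constant on $R$, the polynomial
$$\Phi(k,w)=\sum_{u,\sigma}q_{u,\sigma}(k)\,f_{u,\sigma}(w)^2$$
takes the same value at more than $2k$ points. Its degree is at most $2k$, so it is constant. All $q_{u,\sigma}(k)$ are positive, so the leading terms of the squares cannot cancel. Hence every $f_{u,\sigma}$ is constant, which contradicts Step 3. Therefore $|R|\le2kP+2k=O(\log^2s)$. □
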